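# Track-and-Stop Is Nearly Quadratic at Finite Confidence: The Exact Exponent for Three Gaussian Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Track-and-Stop finds the best arm of a bandit with about $T^\star\log(1/\delta)$ samples as the risk $\delta$ tends to $0$, which is optimal. At fixed $\delta$, the available guarantee is of order $(T^\star)^4$, while experiments suggest a cost close to $T^\star$. We show that neither is the true worst-case order. For three Gaussian arms, we determine the expected stopping time on every instance and at every confidence level, up to subpolynomial factors. At fixed $\delta$ its worst case is $(T^\star)^{2-\kappa+o(1)}$, where $\kappa\approx0.081$ solves an explicit equation involving the Gamma function. The cause is a tie between two suboptimal arms, which gives the stopping time a power-law tail of index $\kappa$. For any larger number of arms, the worst-case exponent lies between $2-\kappa$ and $2$. Track-and-Stop is therefore polynomially suboptimal on the problem for which it was designed.

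## 1 Introduction

In fixed-confidence best-arm identification (BAI), a learner samples $K$ unknown distributions one at a time. It must name the one with the largest mean, with error probability at most $\delta$. Garivier & Kaufmann (2016) showed that this takes at least $T^\star\log(1/(2.4\delta))$ samples on average, where $T^\star$ is the characteristic time of the instance. They also introduced Track-and-Stop (TaS), which matches this bound as $\delta\to0$ and has become the standard template for pure exploration.

In applications $\delta$ is fixed, and an instance is hard because its gaps are small. Poiani et al. (2026) proved the first guarantee for TaS in this regime. Their bound covers general single-answer problems, and at fixed $\delta$ it grows like $(T^\star)^4$ up to logarithms. For BAI with fixed $K$ and $\delta$, other algorithms need only $O(T^\star\log\log T^\star)$ samples. Since TaS competes well with them in experiments, one may suspect that the whole difference comes from the analysis. We therefore ask:

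> *How many samples does TaS really use at a fixed confidence level?*

We settle the question for three Gaussian arms, and to within $0.082$ in the worst-case exponent for any number of arms. On the instance $(\Delta,0,0)$, where $T^\star$ is of order $\Delta^{-2}$, TaS uses about $\Delta^{-3.84}$ samples on average. Its asymptotic optimality takes effect only once $\log(1/\delta)$ exceeds roughly $(T^\star)^{0.92}$.

The results are also consistent with the good empirical record of TaS. Its expected cost is nearly linear in $T^\star$ when the suboptimal arms are well separated from each other. With three arms, a typical run is nearly linear on every instance.

### 1.1 Related Work

**Finite-Confidence Guarantees.** The closest work is Poiani et al. (2026), which proves upper bounds only. Degenne et al. (2019) and Barrier et al. (2022) analyze modified sampling rules. The latter document the early instability of TaS and question its $\sqrt t$ rate of forced exploration. Nearly linear bounds for other algorithms are due to Karnin et al. (2013) and Jamieson et al. (2014). We know of no earlier result showing that TaS is polynomially suboptimal in BAI. Our reduction of the expected stopping time to a good event follows Degenne et al. (2019) and Poiani et al. (2026).

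**Starvation and Heavy Tails.** Garivier & Kaufmann (2016) noted that a plug-in rule may abandon an underestimated arm, and added forced exploration for this reason. Related effects are known for budget allocation (Wu & Zhou, 2018), for greedy top-two rules with equal means (Jourdan et al., 2022), and for regret minimization (Fan & Glynn, 2021). We compute how much of this effect survives forced exploration. Our probabilistic tools are classical: Brownian motion in logarithmic time (Darling & Erdős, 1956), and principal eigenvalues for large deviations of additive functionals (Donsker & Varadhan, 1975).

## 2 Background

There are $K\ge3$ arms with distributions $\mathcal N(\mu_k,1)$. After $t$ rounds, arm $k$ has been pulled $N_k(t)$ times and has empirical mean $\hat\mu_k(t)$. The *leader* is the arm with the largest empirical mean. An algorithm is $\delta$-correct if, on every instance with a unique best arm, it stops with a wrong answer with probability at most $\delta$.

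**Additional Notation.** In the analysis, $\mu_1>\mu_2\ge\dots\ge\mu_K$. Let $\Delta_k=\mu_1-\mu_k$ for $k\ge2$, and let $\Delta=\Delta_1=\Delta_2$. Throughout, $\Delta\le1/2$ and $\delta\le1/4$. Let $\eta\ge0$ be the smallest distance between the means of two suboptimal arms, and put
$$T=\Delta^{-2},\qquad L=\log(1/\delta),\qquad R=\min\big\{T,\ \max\{1,\Delta^2/\eta^2\}\big\}.$$
Thus $R=1$ for well-separated arms and $R=T$ for an exact tie. We write $z_\pm=\max\{\pm z,0\}$. The constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $K$ and the stopping threshold.

**Lower Bound and Oracle Weights.** Let $x\in\mathbb R^K$ have a unique largest coordinate $j$, with gaps $g_k=x_j-x_k$. The oracle weights $\omega=\omega^\star(x)$ form the probability vector determined by
$$\frac{\omega_j\omega_k}{\omega_j+\omega_k}\,g_k^2=\frac{2}{T^\star(x)}\quad(k\ne j),\qquad \omega_j^2=\sum_{k\neq j}\omega_k^2. \tag{1}$$
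Writing $T^\star=T^\star(\mu)$, we have $4T\le T^\star\le4KT$, and every $\delta$-correct algorithm satisfies $\mathbb E[\tau_\delta]\ge T^\star\log(1/(2.4\delta))$. These facts are in Garivier & Kaufmann (2016, Section 2).

By (1), the weights are ordered like the means, none exceeds $1/2$, and the two largest are at least $1/(2K)$. If $h$ is the smallest gap, then
$$h^2/(4K)\le\omega_kg_k^2\le h^2/2\qquad(k\neq j). \tag{2}$$
We also use Theorem 14 of Barrier et al. (2022). If $x'$ has the same best arm as $x$, and its squared gaps are within factors $1\pm\xi$ of those of $x$ with $\xi\le1/7$, then
$$\omega^\star_k(x')\ge(1-10\xi)\,\omega^\star_k(x)\quad\text{for all }k. \tag{3}$$

**Track-and-Stop.** Let $\omega(s)$ be uniform for $s<K$, and let $\omega(s)=\omega^\star(\hat\mu(s))$ afterwards. Let $\tilde\omega(s)$ be an $\ell_\infty$ projection of $\omega(s)$ onto the probability vectors with all entries at least $\epsilon_s=(K^2+s)^{-1/2}/2$. Put $S_k(t)=\sum_{s<t}\tilde\omega_k(s)$. In round $t+1$, *C-Tracking* pulls an arm maximizing $S_k(t+1)-N_k(t)$. By Lemma 7 of Garivier & Kaufmann (2016),
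$$N_k(t)\ge\sqrt{t+K^2}-2K,\qquad \Big|N_k(t)-\sum_{s<t}\omega_k(s)\Big|\le K(1+\sqrt t). \tag{4}$$
TaS returns the leader $j$ at the first time $\tau_\delta\ge K$ at which
$$\Lambda(t):=\min_{k\ne j}\frac{N_j(t)N_k(t)}{2(N_j(t)+N_k(t))}\big(\hat\mu_j(t)-\hat\mu_k(t)\big)^2\ \ge\ \beta_{t,\delta}.$$
As in Poiani et al. (2026), TaS uses C-Tracking unless we say otherwise.

## 3 The Exact Exponent for Three Arms

We make two assumptions about the implementation.

**Assumption 1 (Threshold).** The threshold makes the algorithm $\delta$-correct and is nonincreasing in $\delta$. Moreover, $\beta_{t,\delta}\le L+C\log(tL)$ for $t\ge K$, and $\beta_{t,1/4}\ge2\log\log t$ for large $t$.

**Assumption 2 (Symmetry).** The arms are presented to the algorithm in uniformly random order.

The thresholds of Garivier & Kaufmann (2016, Proposition 12) and Poiani et al. (2026) satisfy Assumption 1. Assumption 2 only prevents tie-breaking from favoring the best arm. Without it, our lower bounds hold for at least one order of the arms.

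To define the exponent, let $B(a)=\Gamma(a+\tfrac12)/\Gamma(a)$ and
$$\Psi(p,r)=B(p)+\sqrt r\,B\Big(\frac{r+4p-1}{4r}\Big).$$
Let $\kappa$ be the unique root in $(0,0.09)$ of
$$\Psi\big(\kappa,\sqrt{1-8\kappa-16\kappa^2}\big)=0. \tag{5}$$
Lemma 8 shows that this root exists and that $0.0809<\kappa<0.0811$.

**Theorem 1 (Finite-Confidence Complexity of TaS).** *Let $K=3$, and suppose that Assumptions 1 and 2 hold.*

*(i) For every instance and every $\delta$,*
$$\mathbb E[\tau_\delta]\le T^\star L+C\,T\big(\sqrt L+R^{1-\kappa}\big)\log^C(TL).$$

*(ii) For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for every instance and every $\delta$,*
$$\mathbb E[\tau_\delta]\ge\max\Big\{T^\star\log\tfrac1{2.4\delta},\ \ c_\varepsilon\,T^{1-\varepsilon}R^{1-\kappa}\Big\}.$$

*(iii) Fix $\delta$ and $y\in(0,1)$. As $T\to\infty$, uniformly over instances,*
$$\mathbb P(\tau_\delta>T^{1+y})\le T^{-\kappa y+o(1)},$$
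*and equality holds if $\mu_2=\mu_3$.*

Up to subpolynomial factors, the expected stopping time is therefore $T^\star(L+R^{1-\kappa})$. The second term depends on the gap between the two *suboptimal* arms, although the task does not require ordering them.

When $\mu_2=\mu_3$ and $\delta$ is fixed, $\mathbb E[\tau_\delta]=(T^\star)^{2-\kappa+o(1)}$. For these instances the theorem also locates the start of the asymptotic regime. The ratio $\mathbb E[\tau_\delta]/(T^\star L)$ tends to $1$ if $L\ge T^{1-\kappa+\varepsilon}$, and to infinity if $L\le T^{1-\kappa-\varepsilon}$.

**Proof Sketch.** The error of arm $k$ after $n$ samples is $Z_k(\log n)/\sqrt n$, where the $Z_k$ are independent stationary Ornstein–Uhlenbeck (OU) processes. Let $Y=(Z_2-Z_3)/\sqrt2$.

Suppose that $\mu_2=\mu_3$ and that the best arm has fallen behind, so that $N_1\ll\min\{t,T\}$. The other two arms have about $t/2$ samples each, and their empirical gap $d$ satisfies $d^2\approx4Y^2/t$. Arm 1 trails them by $g$, where $g^2\approx(Z_1)_-^2/N_1$. Equation (1) gives $\omega_1g^2\approx d^2/4$. Since $N_1$ grows at rate $\omega_1$,
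$$Z_1(u)_-^2\,du\ \approx\ Y(v)^2\,dv,\qquad u=\log N_1,\quad v=\log(t/2). \tag{6}$$
The two integrands have means $1/2$ and $1$. Typically, then, $u$ advances twice as fast as $v$, and arm 1 catches up.

For arm 1 to lose a factor $x$, the two integrals must agree over intervals whose lengths satisfy $V-U=\log x$. For $\theta=\kappa+2\kappa^2$, the exponential moments of $\theta\int(Z_1)_-^2$ and $-\theta\int Y^2$ are at most $e^{\kappa U}$ and $e^{-\kappa V}$. Equation (5) is the condition that these two rates coincide. A Chernoff bound then gives probability $x^{-\kappa}$.

The lag can keep growing until the tie is resolved or forced exploration supplies $T$ samples. This happens at $x\approx R$, and integrating the tail gives $TR^{1-\kappa}$. For the lower bound, we tilt both processes by their principal eigenfunctions and show that the discrete algorithm follows (6) without stopping.

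**The proof idea.** While the weights have not converged, their trajectory is hard to control. Relation (6) removes the need to do so. It couples two integrals of independent processes whose laws do not depend on the algorithm. All adaptivity goes into the endpoints, and a union bound over these costs only a logarithm.

**Changing the forced exploration.** No polynomial rate of forced exploration restores linearity. Suppose the tracking error in (4) is $O(t^\alpha)$ with $1/2\le\alpha<1$. For $\mu_2=\mu_3$, the same proof gives $\mathbb E[\tau_\delta]\ge T^{1+(1-\kappa)(1/\alpha-1)-o(1)}$ (see Appendix C).

## 4 More Arms and Direct Tracking

The phenomenon persists for every number of arms, and it requires a near-tie between suboptimal arms.

**Theorem 2 (Any Number of Arms).** *Let $K\ge3$, and suppose that Assumptions 1 and 2 hold. On every instance,*
$$\mathbb E[\tau_\delta]\le C\,T\big(L+R\log^4(TL)\big).$$
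*If $\mu_2=\mu_3$ and $\mu_k\le\mu_3-1$ for all $k\ge4$, then $\mathbb E[\tau_\delta]\ge c_\varepsilon T^{2-\kappa-\varepsilon}$ for every $\varepsilon>0$.*

Since $R\le T$, the worst-case exponent at fixed $K$ and $\delta$ lies in $[2-\kappa,2]$.

Garivier & Kaufmann (2016) also proposed *D-Tracking*. This rule pulls the least-sampled arm if its count is below $\sqrt t-K/2$. Otherwise it pulls an arm maximizing $t\omega_k(t)-N_k(t)$. Both rules are optimal as $\delta\to0$, but their exponents differ.

**Theorem 3 (D-Tracking).** *Let $K=3$ and $\mu_2=\mu_3$, fix $\delta$, and suppose that Assumptions 1 and 2 hold. With D-Tracking, $\mathbb E[\tau_\delta]=T^{2+o(1)}$.*

**Proof Sketch.** For the upper bound in Theorem 2, the sum $\sum_{s\le t}\omega_k(s)/N_k(s)$ is only logarithmic in $t$. By (2), an arm can therefore stay undersampled for long only if the top empirical gap is small. For the lower bound, the distant arms receive negligible weight and the three-arm construction applies.

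For Theorem 3, note that D-Tracking does not accumulate small weights. A single unlucky stretch of samples can hold arm 1 back until forced exploration reaches it.

## 5 Conclusion

At fixed confidence, TaS can need nearly the square of the optimal number of samples in Gaussian BAI. The exponent $4$ of Poiani et al. (2026) drops to at most $2$ for this problem, but no analysis can bring it below $2-\kappa$.

Several questions are left open. We determine the exact exponent only for three arms, since a larger group of tied arms has more complex dynamics. We treat only Gaussian rewards, although we expect the same $\kappa$ for other exponential families. Finally, the constants in our lower bounds are not explicit, so the results do not say at which gap the effect becomes visible in simulations.

## A The Two Clocks

We let the sampling rule continue after stopping. Lemmas 7–9, which are used throughout, are proved independently in Appendix D.

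Let $W_1,\dots,W_K$ be independent Brownian motions, and let the $n$-th sample of arm $k$ be $\mu_k+W_k(n)-W_k(n-1)$. Then $Z_k(u)=e^{-u/2}W_k(e^u)$ is a stationary OU process, and
$$\hat\mu_k(s)=\mu_k+Z_k(\log N_k(s))\big/\sqrt{N_k(s)}.$$
The process $Y=(Z_2-Z_3)/\sqrt2$ has the same law as $Z_1$ and is independent of it.

Put $H=\lceil C_1(TL)^3\rceil$, $\ell=\log H$ and $\rho=\ell^{-7}$. We take $C_1$ large enough that $\ell$ exceeds any constant required below. The good event $\mathcal E$ is that, for all $k$ and all $u,u'\in[0,\ell]$,
$$|Z_k(u)|\le\ell,\qquad\text{and}\qquad |Z_k(u)-Z_k(u')|\le\ell^{-2}\ \text{ whenever }|u-u'|\le\ell^{-6}.$$
The reflection principle and a union bound give $\mathbb P(\mathcal E^c)\le C\ell^7e^{-c\ell^2}\le1/H$. On $\mathcal E$, we have $|\hat\mu_k(s)-\mu_k|\le\ell/\sqrt{N_k(s)}$ for $K\le s\le H$.

In any round, write
$$d=|\hat\mu_2-\hat\mu_3|,\qquad g=\big(\max\{\hat\mu_2,\hat\mu_3\}-\hat\mu_1\big)_+.$$

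**Lemma 1 (Balance).** *If the leader is in $\{1,2,3\}$, then $\omega_1g^2\le(1+K\omega_1)\,d^2/4$. If $K=3$, then also $d^2/4\le\omega_1(g^2+d^2)$.*

*Proof.* If arm 1 leads, then $g=0$ and $\omega_1\ge1/K$, and both claims follow. Otherwise, let $j\in\{2,3\}$ be the leader and let $k$ be the other arm of this pair. By (1),
$$\omega_1g^2=\Big(1+\frac{\omega_1}{\omega_j}\Big)\frac{\omega_j\omega_k}{\omega_j+\omega_k}\,d^2 .$$
The last fraction is at most $1/4$, and $\omega_j\ge1/K$. This gives the first claim. For $K=3$, the same fraction is at least $\omega_k/2\ge1/4-\omega_1/2$, because $\omega_j\le1/2$. This gives the second. ∎

The next lemma is the rigorous form of (6).

**Lemma 2 (Two Clocks).** *Let $\mathcal E$ hold and let $K\le s_1\le s_2\le H$. Suppose that, for all $s\in[s_1,s_2]$,*
$$s-N_2(s)-N_3(s)\le\rho s,\qquad(\mu_2-\mu_3)\sqrt s\le\ell^{-2}. \tag{7}$$
*Define*
$$\mathcal Y=\int_{\log(s_1/2)}^{\log(s_2/2)}Y(v)^2\,dv,\qquad \mathcal Z=\int_{\log N_1(s_1)}^{\log N_1(s_2)}Z_1(u)_-^2\,du.$$

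*(a) If $K=3$, then $\mathcal Y\le\mathcal Z+C$.*

*(b) If, for all $s\in[s_1,s_2]$, the leader is in $\{1,2,3\}$ and $\sqrt s/\rho\le N_1(s)\le\ell^{-4}T$, then $\mathcal Z\le\mathcal Y+C$.*

*Proof.* Since $1\le N_1(s)\le\rho s$, the time $s$ is large, and (4) gives $N_1(s)\ge\sqrt s/2$. Hence $1/\sqrt s$ and $1/N_1(s)$ are $O(\rho)$. No weight exceeds $1/2$, so (4) also gives $N_2(s),N_3(s)\le s/2+O(\rho s)$. By (7), both counts equal $(1+O(\rho))s/2$.

Let $q=\tilde\omega_1$ in case (a) and $q=\omega_1$ in case (b). Put $u_s=\log\sum_{s'<s}q(s')$ and $v_s=\log(s/2)$. Using Lemma 7(i) in case (a) and (4) in case (b),
$$u_s=\log N_1(s)+O(\rho),\qquad u_{s+1}-u_s=(1+O(\rho))\frac{q(s)}{N_1(s)},\qquad v_{s+1}-v_s=\frac{1+O(\rho)}s.$$

Let $u\in[u_s,u_{s+1}]$ and $v\in[v_s,v_{s+1}]$. The event $\mathcal E$ and (7) give $\sqrt s\,d/2=|Y(v)|+O(\ell^{-2})$. Hence
$$s\,d^2/4=Y(v)^2+O(1/\ell). \tag{8}$$
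Similarly, for $j=2,3$,
$$\sqrt{N_1}\,(\hat\mu_j-\hat\mu_1)=-Z_1(u)-\Delta_j\sqrt{N_1}+O(\ell^{-2}).$$
Therefore $N_1g^2\le Z_1(u)_-^2+O(1/\ell)$. In case (b) this holds with equality, because $\Delta_2\sqrt{N_1}\le\ell^{-2}$. Also $N_1d^2\le\rho sd^2=O(1/\ell)$.

Write $e_s=(u_{s+1}-u_s+v_{s+1}-v_s)/\ell$. We have shown that
$$\frac{d^2}4=\int_{v_s}^{v_{s+1}}Y^2+O(e_s),\qquad q\,g^2\le\int_{u_s}^{u_{s+1}}(Z_1)_-^2+O(e_s),\qquad (q+\rho)\,d^2=O(e_s),$$
with equality in the middle relation in case (b).

In case (a), Lemmas 1 and 7(i) give $(1-C\rho)d^2/4\le q(g^2+d^2)$. In case (b), Lemma 1 gives $qg^2\le d^2/4+Kqd^2$. Sum the relevant inequality over $s_1\le s<s_2$ and use $\sum_s e_s\le2$. Replacing the endpoints $u_{s_i}$ by $\log N_1(s_i)$ costs only $O(\rho\ell^2)$. ∎

## B Upper Bounds

**Lemma 3 (Reduction to the Good Event).** $\mathbb E[\tau_\delta]\le\mathbb E[\min\{\tau_\delta,H\}\mathbf 1_{\mathcal E}]+C$.

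*Proof.* Let $t\ge H$. Then every $N_k(t)\ge\sqrt t/2$, and $\sqrt t/T\ge C_1^{1/3}Lt^{1/6}$. If all empirical means are within $\Delta/4$ of the true means, then $\Lambda(t)\ge\sqrt t/(32T)\ge\beta_{t,\delta}$. A union bound over arms and counts gives $\mathbb P(\tau_\delta>t)\le2Kt\exp(-t^{1/6}/64)$, which is summable. Finally, $H\,\mathbb P(\mathcal E^c)\le1$. ∎

Call arm $k$ *$\xi$-resolved* at time $s$ if $\ell/\sqrt{N_k(s)}\le\xi\Delta_k$. Once this holds, it holds forever. Let $\sigma$ be the first time at which arm 1 is $\frac18$-resolved, that is, $N_1\ge64\ell^2T$.

**Lemma 4 (After the Best Arm Is Resolved).** *On $\mathcal E$,*
$$\min\{\tau_\delta,H\}\le\min\{\sigma,H\}+\begin{cases}T^\star L+C\ell^3T\sqrt L&\text{if }K=3,\\ CT(L+\ell^3)&\text{for any }K.\end{cases}$$

*Proof.* Fix $\xi\le1/8$. We count the rounds in $[\sigma,H]$ in which some arm is not $\xi$-resolved. By Lemma 7(iii), at most $C\ell^2T/\xi^2$ of them have an unresolved arm among the empirical top two.

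In the other rounds, both top arms are resolved. A resolved suboptimal arm has empirical mean at most $\mu_1-7\Delta/8$, whereas $\hat\mu_1\ge\mu_1-\Delta/8$. So arm 1 leads by at least $3\Delta/4$. An unresolved arm $k$ trails it by at most
$$\Delta_k+\Delta/8+\ell/\sqrt{N_k}\le2\ell/(\xi\sqrt{N_k}).$$
By (2), $\omega_k/N_k\ge c\xi^2/(\ell^2T)$. By Lemma 7(ii), this happens in at most $C\ell^3T/\xi^2$ rounds.

Consequently, at time $\sigma+i\le H$ all arms are $\xi_i$-resolved, where $\xi_i=C\sqrt{\ell^3T/i}$, provided $\xi_i\le1/8$. The empirical gaps are then within factors $1\pm2\xi_i$ of the true gaps. By (3), $\omega_k(\sigma+i)\ge(1-C\xi_i)\omega_k^\star(\mu)$, a bound that is trivial when $\xi_i$ is not small.

For $K=3$, Lemma 7(i) transfers this bound to $\tilde\omega_k$. It also gives $N_k(t)\ge(1-C/\sqrt t)S_k(t)$, since $S_k(t)\ge c\sqrt t$. Summing over $i<n$, for $\sigma+n\le H$,
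$$N_k(\sigma+n)\ge\big(n-C\sqrt{\ell^3Tn}\big)\omega^\star_k(\mu),\qquad\text{and hence}\qquad\Lambda(\sigma+n)\ge\frac{n-C\sqrt{\ell^3Tn}}{T^\star}.$$
For general $K$, the same bounds hold with an extra factor $c$. The threshold is at most $L+C\ell$ up to time $H$. Solving for $n$ proves the lemma. ∎

**Lemma 5 (Longest Possible Delay).** *On $\mathcal E$, $\min\{\sigma,H\}\le C\ell^4TR$.*

*Proof.* By (4), $\sigma\le C\ell^4T^2$. Now suppose that $\zeta=\min\{\Delta,\eta\}>0$. By Lemma 7(iii), there are at most $C\ell^2/\zeta^2$ rounds in which one of the top two arms has $\ell/\sqrt{N_k}>\zeta/8$.

In every other round before $\min\{\sigma,H\}$, the top two arms are suboptimal. Their empirical gap is at least $3\zeta/4$, and arm 1 trails the leader by at most $\ell/\sqrt{N_1}$. By (2), $\omega_1/N_1\ge c\zeta^2/\ell^2$. By Lemma 7(ii), there are at most $C\ell^3/\zeta^2$ such rounds. The claim follows from $\min\{T^2,\zeta^{-2}\}=TR$. ∎

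**Lemma 6 (Tail of the Delay).** *If $K=3$ and $T\le t\le H$, then $\mathbb P(\sigma>t,\ \mathcal E)\le\ell^C(T/t)^\kappa$.*

*Proof.* We may assume $t\ge\ell^{20}T$, since the bound is otherwise trivial. By Lemma 5, we may also assume $t\le C\ell^4TR$. Then $R>1$, so $\eta^2t\le C\ell^4$.

Put $s_2=\lfloor t/\ell^9\rfloor$, so that $\eta\sqrt{s_2}\le\ell^{-2}$. On the event considered, $N_1(s_2)<64\ell^2T\le\rho s_2$. Let $s_1\ge K$ be minimal such that $N_1(s)\le\rho s$ on all of $[s_1,s_2]$. Then $s_1\ge1/\rho$, and minimality gives $N_1(s_1)>\rho(s_1-1)\ge\rho s_1/2$.

Let $U=\log(64\ell^2T)$, $V=\log(s_2/2)$ and $j=\lfloor\log N_1(s_1)\rfloor\in[0,U]$. Then $\log(s_1/2)\le j+8\log\ell\le V$. Lemma 2(a) yields
$$\int_{j+8\log\ell}^{V}Y^2\ \le\ \int_j^U(Z_1)_-^2+C .$$
For a fixed integer $j$, the two integrals are independent. By Markov's inequality and Lemma 8(i), this event has probability at most
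$$C\,e^{\kappa(U-j)}\,e^{-\kappa(V-j-8\log\ell)}\le\ell^C(T/t)^\kappa .$$
A union bound over the $O(\ell)$ values of $j$ completes the proof. ∎

*Proof of the upper bounds in Theorems 1 and 2.* Note that $\ell\le C\log(TL)$. Lemmas 3–5 give the upper bound in Theorem 2.

For $K=3$, summing Lemma 6 over $t\le\min\{H,C\ell^4TR\}$ gives
$$\mathbb E[\min\{\sigma,H\}\mathbf 1_{\mathcal E}]\le\ell^C\,TR^{1-\kappa}.$$
With Lemmas 3 and 4, this proves Theorem 1(i).

For fixed $\delta$ and large $T$, Lemma 4 gives
$$\mathbb P(\tau_\delta>T^{1+y})\le1/H+\mathbb P(\sigma>T^{1+y}/2,\ \mathcal E).$$
Lemma 6 then gives the upper bound in Theorem 1(iii). ∎

## C Lower Bounds

**Proposition 1 (Starving the Best Arm).** *Let $y\in(0,1)$ and $\varepsilon'>0$, and let $T$ be large enough. Suppose that $\mu_2-\mu_3\le T^{-(1+y)/2}$ and that $\mu_k\le\mu_3-1$ for $k\ge4$. Then, for every $\delta\le1/4$,*
$$\mathbb P\big(\tau_\delta>T^{1+y-\varepsilon'}\big)\ge T^{-\kappa y-\varepsilon'}.$$

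*Proof.* The sampling rule does not depend on $\delta$, so by Assumption 1 we may take $\delta=1/4$. Then $\ell$ is of order $\log T$.

Let $m,m'$ be as in Lemma 8. Choose $\varepsilon\in(0,1-y)$ small enough that
$$a:=\frac{m'+\varepsilon}{m-\varepsilon}<\frac12 .$$
In this proof, constants may also depend on $y$ and $\varepsilon$. For a large constant $A$, chosen in Step 3, put
$$t_0=\big\lceil T^{1-\varepsilon-ay/(1-a)}\big\rceil,\qquad t_1=\lceil\ell^8t_0\rceil,\qquad t_2=\lceil T^{1+y-\varepsilon}\rceil,\qquad b(s)=At_0\,(s/t_1)^a.$$
The exponent in $t_0$ is positive because $a<1/2$. Moreover, $b(t_2)=T^{1-\varepsilon+o(1)}$, and for $s\in[t_1,t_2]$,
$$T^c\sqrt s\le b(s)\le A\ell^{-8}s. \tag{9}$$
We construct an event on which $N_1$ stays below $b$ and TaS does not stop by time $t_2$.

*Step 0: distant arms.* On $\mathcal E$, for $\ell^5\le s\le H$, all estimation errors are at most $2\ell s^{-1/4}\le1/4$. So arms $1,2,3$ are the empirical top three. By (2), $\omega_k(s)\le C(1/T+\ell^2/\sqrt s)$ for $k\ge4$. By (4), these arms have at most $T^{-c}s$ pulls in total at any time $s\in[t_0,t_2]$.

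*Step 1: the event.* Let $u_0=\log t_0$. Let $E_0$ be the event that:

- $\tau_\delta>t_0$ and $N_1(t_0)\le\min\{N_2(t_0),N_3(t_0)\}$;
- $|Z_k|\le M_0$ on $[u_0-2,u_0]$ for $k\le3$;
- $Z_1\le\sqrt{3\log\ell}$ on $[0,u_0]$.

Consider the model in which arms $1,2,3$ all have mean $\mu_2$. Raising arm 1 or arm 2 by an arbitrarily small amount and using $\delta$-correctness shows that, in this model, $\mathbb P(\tau_\delta\le t_0)\le2\delta=1/2$. By Assumption 2, the first condition has probability at least $1/6$ there. Over $t_0$ rounds, the KL divergence between this model and the true one is at most $t_0\Delta^2/2\to0$.

Next, $\mathbb P(\sup_{[0,1]}|Z_k|>x)\le Ce^{-0.4x^2}$ by the Borell–TIS inequality. A union bound now gives $\mathbb P(E_0)\ge1/8$ for a large constant $M_0$ and all large $T$. Note that $E_0$ depends on the processes $Z_k$ only up to time $u_0$.

Let $E_1$ be the event that:

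- $Z_1\le M_0+1$ on $[u_0,u_0+3]$, $Z_1\le-\log\ell$ on $[u_0+1,u_0+2]$, and $|Z_1(u_0+3)|\le1$;
- for $j=2,3$, $|Z_j|\le M_0+1$ on $[u_0,\log t_1]$ and $|Z_j(\log t_1)|\le1/2$.

For $E_1$ it suffices that each process stay within $1/2$ of a suitable piecewise linear path, of duration $O(\log\ell)$ and energy $O(\log^2\ell)$. The Cameron–Martin formula and the Markov property give
$$\mathbb P(E_1\mid E_0)\ge e^{-C\log^2\ell}=T^{-o(1)}.$$

Let $E_2$ be the event that, in the terminology of Lemma 9:

- $Z_1$ makes consecutive blocks of type 1 from $u_0+3$ until it passes time $\log b(t_2)+1$;
- $Y$ makes consecutive blocks of type 2 from $\log t_1$ until it passes time $\log t_2$.

We have $\log(t_2/t_0)=\frac{y}{1-a}\log T+O(1)$. The Markov property and Lemma 9 give $\mathbb P(E_2\mid E_0\cap E_1)\ge T^{-\chi-o(1)}$, where
$$\chi=\frac y{1-a}\Big[a(\theta m-\kappa+\varepsilon)+(\kappa-\theta m'+\varepsilon)\Big]\ \longrightarrow\ \kappa y\qquad(\varepsilon\to0).$$
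Since $\mathbb P(\mathcal E^c)\le T^{-3}$, the event $E=\mathcal E\cap E_0\cap E_1\cap E_2$ has probability at least $T^{-\chi-o(1)}$. It remains to show that $\tau_\delta>t_2$ on $E$.

*Step 2: arm 1 falls behind.* By (4), no arm has more than $s/2+o(s)$ pulls at a time $s\ge t_0$. With Step 0 and $E_0$, this gives $N_2(t_0),N_3(t_0)\ge t_0/5$.

Consider $s\in[t_0,t_1]$ with $N_1(s)\le e^2t_0$. For $j=2,3$,
$$N_j(s)\ge\max\{t_0/5,\ s/2-e^2t_0-o(s)\}\ge cs.$$
Hence
$$|\hat\mu_j-\mu_j|\le C/\sqrt s,\qquad d\le C/\sqrt s. \tag{10}$$
If also $N_1(s)\ge et_0$, then $E_1$ gives $g\ge c\log\ell/\sqrt{t_0}$. By Lemma 1,
$$\omega_1(s)\le\frac{Ct_0}{s\log^2\ell}. \tag{11}$$
The right side sums to $o(t_0)$ over $[t_0,t_1]$, and the tracking error in (4) is also $o(t_0)$. So $N_1$ cannot cross the interval $[et_0,e^2t_0]$ by time $t_1$. That is, $N_1(t_1)\le e^2t_0$.

*Step 3: arm 1 stays behind.* Take $\sqrt A\ge21$. We claim that $N_1(s)\le b(s)$ on $[t_1,t_2]$. Suppose that $s_2$ is the first violation. Let $s_1\in[t_1,s_2)$ be the last earlier time with $N_1(s_1)\le b(s_1)/\sqrt A$, which exists by Step 2. On $[s_1,s_2]$,
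$$b(s)/\sqrt A-1\le N_1(s)\le b(s)+1.$$
By (9), Step 0 and the assumption on $\mu_2-\mu_3$, Lemma 2(b) applies. Thus $\mathcal Z\le\mathcal Y+C$.

Put $V=\log(s_2/s_1)$. The interval defining $\mathcal Z$ lies within the blocks of type 1 and has length at least $aV+\frac12\log A$. The interval defining $\mathcal Y$ lies within the blocks of type 2, except for an initial piece of length at most $\log2$ on which $Y$ is bounded. Therefore
$$\mathcal Z\ge(m-\varepsilon)\big(aV+\tfrac12\log A\big)-C,\qquad\mathcal Y\le(m'+\varepsilon)V+C.$$
The terms in $V$ cancel by the choice of $a$. We obtain $\log A\le C$, with $C$ independent of $A$. This is a contradiction for $A$ large enough.

*Step 4: TaS does not stop.* Let $s\in[t_0,t_2]$. If arm 2 or arm 3 leads, then $\Lambda(s)\le sd^2/8\le C$. This follows from (10) when $s\le t_1$, and from (8) and the bound on $Y$ afterwards.

If arm 1 leads, then
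$$\sqrt{2\Lambda(s)}\le\sqrt{N_1}\,(\hat\mu_1-\hat\mu_2)\le Z_1(\log N_1)+\Delta\sqrt{N_1}+\sqrt{N_1}\,|\hat\mu_2-\mu_2|\le\sqrt{3\log\ell}+C.$$
The last term is bounded by (10) when $s\le t_1$, and by $C\ell\sqrt\rho$ afterwards.

Since $\log\log s\ge\log\ell-C$, both cases give $\Lambda(s)<2\log\log s\le\beta_{s,\delta}$. Hence $\tau_\delta>t_2$ on $E$. Taking $\varepsilon$ small in terms of $\varepsilon'$ completes the proof. ∎

*Proof of the lower bounds in Theorems 1 and 2.* Let $K=3$, fix an integer $n$, and write $R=T^{y_0}$. If $y_0\le1/n$, use the general bound $\mathbb E[\tau_\delta]\ge cT$. Otherwise, apply Proposition 1 with $\varepsilon'=1/n$, taking $y$ to be the largest multiple of $1/n$ strictly below $y_0$. In both cases,
$$\mathbb E[\tau_\delta]\ge c\,T^{1-3/n}R^{1-\kappa}$$
for large $T$. Only finitely many values of $y$ occur, and bounded $T$ is absorbed in $c_\varepsilon$. This proves Theorem 1(ii).

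Applying the proposition with $y+\varepsilon'$ in place of $y$ gives equality in Theorem 1(iii). Letting $y\to1$ gives the lower bound in Theorem 2. ∎

For $K=3$ and tracking error $O(t^\alpha)$, replace $\sqrt s$ by $s^\alpha$ in the lower bound on $N_1$ in Lemma 2(b) and in (9). The proof is then unchanged for every $y<1/\alpha-1$ and small $\varepsilon$. This gives the claim at the end of Section 3.

*Proof of Theorem 3.* D-Tracking ensures $N_k(s)\ge\sqrt s-K/2-1$ (Garivier & Kaufmann, 2016, Lemma 8). So Lemma 3 still holds, and on $\mathcal E$ the algorithm stops by time $C\ell^4T^2$. This gives the upper bound.

For the lower bound, take $\delta=1/4$. The deficits $s\omega_k(s)-N_k(s)$ sum to zero. So arm $k$ is pulled only if $N_k(s)\le s\omega_k(s)$ or $N_k(s)<\sqrt s-K/2$. In particular, $N_k(s)\le s/2+1$.

Take $t_0=\lceil T/\ell\rceil$, and define $t_1$, $E_0$ and $E_1$ as before. Their probability bounds are unchanged. Require in addition that $Z_2$ and $Z_3$ make blocks of type 3 from $\log t_1$ to $2\log t_0$. By Lemma 9, the resulting event has probability at least $T^{-2\varepsilon-o(1)}$.

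On this event, (10) holds for all $s\in[t_0,t_0^2]$ with $N_1(s)\le e^2t_0$. If also $N_1(s)\ge et_0$, then (11) gives $s\omega_1(s)<N_1(s)$, and $\sqrt s<N_1(s)$. So arm 1 is not pulled, and $N_1\le et_0+1$ up to time $t_0^2$. The argument of Step 4, using (10), shows that $\tau_\delta>t_0^2$. Since $\varepsilon$ is arbitrary, $\mathbb E[\tau_\delta]\ge T^{2-o(1)}$. ∎

## D Auxiliary Tools

### D.1 Cumulative Tracking

**Lemma 7 (C-Tracking).** *For all $t\ge K$ and all arms $k$:*

*(i) $|N_k(t)-S_k(t)|\le K$, $N_k(t)\ge cS_k(t)$ and $\tilde\omega_k(t)\ge c\,\omega_k(t)$. If $K=3$, then $\tilde\omega_k(t)\ge(1-C/\sqrt t)\,\omega_k(t)$.*

*(ii) $\sum_{s=K}^t\omega_k(s)/N_k(s)\le C\log t$.*

*(iii) For $n\ge1$, there are at most $Cn$ rounds in which arm $k$ is among the empirical top two and $N_k\le n$.*

*Proof.* The numbers $S_k(t+1)-N_k(t)$ sum to $1$, so the pulled arm has a positive one. By induction, $N_k\le S_k+1$. Both vectors sum to $t$, so $|N_k-S_k|\le K$. Since $N_k\ge1$, we get $S_k\le(K+1)N_k$.

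The vector $(1-K\epsilon_t)\omega+\epsilon_t\mathbf 1$ is feasible for the projection, so $\|\tilde\omega-\omega\|_\infty\le K\epsilon_t$. With $\tilde\omega_k\ge\epsilon_t$, this gives $\omega_k\le(K+1)\tilde\omega_k$. The projection never lowers the smallest weight, and for $K=3$ the other two weights are at least $1/4$. This proves (i).

By (i), $\omega_k(s)/N_k(s)\le C\log\big(S_k(s+1)/S_k(s)\big)$. This telescopes from $S_k(K)=1$ and gives (ii). Each round counted in (iii) increases $S_k$ by at least $c$ while $S_k\le n+K$. ∎

### D.2 Ornstein–Uhlenbeck Functionals

The OU process has generator $\mathcal Af=\frac12f''-\frac z2f'$ and invariant law $\gamma=\mathcal N(0,1)$. For $0\le\vartheta<1/8$, the top of the spectrum of $\mathcal A+\vartheta z_-^2$ in $L^2(\gamma)$ is
$$\phi(\vartheta)=\sup\Big\{\int\big(\vartheta z_-^2f^2-\tfrac12f'^2\big)\,d\gamma\ :\ \int f^2d\gamma=1\Big\}. \tag{12}$$
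The function $\phi$ is convex and nondecreasing, and $\phi(0)=0$. With $f=e^{z^2/4}F$ and $r=\sqrt{1-8\vartheta}$, the equation for an eigenvalue $p$ becomes
$$F''=\Big(\frac{z_+^2+r^2z_-^2}4-\frac12+2p\Big)F. \tag{13}$$
The potential is confining. Hence $\phi(\vartheta)$ is an eigenvalue, and it is the only one with a positive $L^2$ eigenfunction.

**Lemma 8 (The Exponent).** *Equation (5) has a unique root in $(0,0.09)$, and $0.0809<\kappa<0.0811$. With $\theta=\kappa+2\kappa^2$, we have $\phi(\theta)=\kappa$. Moreover:*

*(i) For a stationary OU process $Z$ and all $s\ge0$,*
$$\mathbb E\,e^{\theta\int_0^sZ_-^2}\le e^{\kappa s},\qquad\mathbb E\,e^{-\theta\int_0^sZ^2}\le e^{-\kappa s}.$$

*(ii) Let $f$ attain (12) at $\theta$. Put $m=\int z_-^2f^2d\gamma$ and $m'=1/(1+4\kappa)$. Then $m>2m'$.*

*Proof.* Let $r\in(1/3,1)$ and $p\ge0$. The decaying solutions of (13) are parabolic cylinder functions. For $z>0$ the solution is $D_{-2p}(z)$. For $z<0$ it is $D_\nu(\sqrt r|z|)$, with $\nu=(1-4p-r)/(2r)<1$.

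For any order $\nu<1$, the function $D_\nu$ is positive on $[0,\infty)$, and $D_\nu'(0)/D_\nu(0)=-\sqrt2\,B(-\nu/2)$ (DLMF, §§12.2 and 12.11). So the two pieces join to a positive $C^1$ solution exactly when $\Psi(p,r)=0$.

The function $B$ is increasing on $(0,\infty)$ by log-convexity of $\Gamma$. It is increasing on $(-\frac12,0]$ by the identity $B(a)=a/B(a+\frac12)$. Thus $\Psi(\cdot,r)$ is increasing. It is negative at $0$ and positive at $(1-r)/4$, and its unique zero is $\phi((1-r^2)/8)$.

The duplication formula gives
$$B(a)=\sqrt\pi\,a\,4^{-a}\exp\Big(\sum_{n\ge2}\frac{(2^n-2)\,\zeta(n)}n(-a)^n\Big),$$
where $\zeta(n)$ is the Riemann zeta function. In the four evaluations below all arguments satisfy $|a|<0.1$, so the terms with $n\ge8$ total less than $10^{-6}$.

| $p$ | $r$ | $10^4\,\Psi(p,r)$, to one decimal |
|---|---|---|
| $0.0809$ | $\sqrt{1-8p-16p^2}$ | $+7.3$ |
| $0.0811$ | $\sqrt{1-8p-16p^2}$ | $-4.6$ |
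| $0.0803$ | $0.5$ | $-2.2$ |
| $0.0723$ | $0.54$ | $+5.6$ |

The function $x\mapsto\phi(x+2x^2)-x$ is convex and vanishes at $0$. By the first two rows, it is negative at $0.0809$ and positive at $0.0811$. So it has exactly one positive zero, which is the root $\kappa$ of (5).

(i) Direct differentiation shows that $e^{-\kappa z^2}$ is an eigenfunction of $\mathcal A-\theta z^2$ with eigenvalue $-\kappa$. It is positive, so $-\kappa$ is the top of the spectrum. For either potential $P\in\{\theta z_-^2,-\theta z^2\}$, the Feynman–Kac formula gives
$$\mathbb E\,e^{\int_0^sP(Z)}=\langle1,e^{s(\mathcal A+P)}1\rangle_\gamma .$$
The spectral theorem then yields both bounds.

(ii) Using $f$ as a test function in (12) gives $\phi(\vartheta)\ge\phi(\theta)+(\vartheta-\theta)m$. So $m$ is a subgradient of $\phi$ at $\theta>0.0939$, and it is at least the slope of any chord to the left of $\theta$. The last two rows give $\phi(0.09375)>0.0803$ and $\phi(0.08855)<0.0723$. Hence
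$$m>\frac{0.0080}{0.0052}>1.53>\frac2{1.32}>2m'.\qquad∎$$

We use three types of block, each specified by a triple $(q,\bar m,I)$:

| Type | $q(z)$ | $\bar m$ | $I$ |
|---|---|---|---|
| 1 | $z_-^2$ | $m$ | $\theta m-\kappa$ |
| 2 | $z^2$ | $m'$ | $\kappa-\theta m'$ |
| 3 | $0$ | $0$ | $0$ |

**Lemma 9 (Blocks).** *For every $\varepsilon>0$ there are $D,M<\infty$ such that the following holds for each type. An OU process started at any $z\in[-1,1]$ satisfies*
$$\Big|\frac1D\int_0^Dq(Z)-\bar m\Big|\le\varepsilon,\qquad|Z(D)|\le1,\qquad\sup_{[0,D]}|Z|\le M$$
*with probability at least $e^{-(I+\varepsilon)D}$. We call such a stretch a block of that type.*

*Proof.* For the three types, let $(P,\lambda)$ be $(\theta q,\kappa)$, $(-\theta q,-\kappa)$ and $(0,0)$. Let $f$ be the positive normalized eigenfunction of $\mathcal A+P$ with eigenvalue $\lambda$. Define $\mathbb Q_z$ by
$$\frac{d\mathbb Q_z}{d\mathbb P_z}=\frac{f(Z(D))}{f(z)}\exp\Big(\int_0^DP(Z)-\lambda D\Big).$$
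Under $\mathbb Q_z$, the process is an ergodic diffusion with invariant law $f^2\gamma$. The mean of $q$ under this law is $\bar m$.

By the ergodic theorem and convergence to equilibrium, the first two conditions have $\mathbb Q_z$-probability at least $c$ for all large $D$. This is uniform over $|z|\le1$, because the transition density at time $1$ is bounded below on $[-1,1]^2$.

On that event, $d\mathbb P_z/d\mathbb Q_z\ge c\,e^{-(I+\theta\varepsilon)D}$. Since $\theta<1$, its $\mathbb P_z$-probability is at least $2e^{-(I+\varepsilon)D}$ for large $D$. Fix such a $D$. Then choose $M$ so large that the third condition fails with probability at most $e^{-(I+\varepsilon)D}$ for all $|z|\le1$. ∎
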